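# On the near optimality of neural network approximation of smooth functions: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov and Meir showed that networks with one hidden layer of $n$ piecewise polynomial or standard sigmoidal nodes cannot approximate the Sobolev class $W_p^{r,d}$ in $L_q$ at a rate better than $(n\log n)^{-r/d}$. We prove this for all $1\le p,q\le\infty$ and $r>0$ without real algebraic geometry or VC theory. Both activation functions are handled by one fact: the trace of a stochastic matrix does not exceed its rank. We also give a short stochastic proof of the accompanying upper bound in $L_2$, under weaker assumptions and with no loss in the exponent.

**Keywords:** neural networks, lower bounds, upper bounds, stochastic matrices, volume sampling

## 1. Introduction

A basic question in non-linear approximation is how accurately a smooth function of $d$ variables can be represented by a neural network of a given size. For one hidden layer and an activation function $\varphi$, the approximating set is

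$$H_n(\varphi)=\Big\{h(x)=\sum_{l=1}^n c_l\,\varphi(a_l\cdot x+b_l):\ a_l\in\mathbb R^d,\ b_l,c_l\in\mathbb R\Big\},$$

with no restriction on the size of the parameters. Maiorov and Meir [12] estimated the distance of the Sobolev class $W_p^{r,d}$ from this set from both sides.

Upper bounds of order $n^{-r/d}$ are known for various activation functions; see Mhaskar [15], Petrushev [17] and, more recently, [10,14]. The stochastic approach of Barron [4] was developed in [12] by means of the Radon and wavelet transforms and repeated Monte Carlo approximation, at the cost of a small loss in the exponent.

The lower bound, which is the main theorem of [12] (theorem 4 there, extended to the standard sigmoid in theorem 5), reads

$$\operatorname{dist}\big(W_p^{r,d},H_n(\varphi),L_q\big)\ge c\,(n\log n)^{-r/d}.\tag{1}$$

Its proof counts the sign vectors of networks on a grid by Warren's theorem [20], which rests on bounds for the number of components of real algebraic sets. A volume estimate for Hamming balls then produces a vector far from all of them. Other $L_q$ lower bounds for unrestricted parameters [1,13,19,21] pass through the VC dimension or its variants. The required dimension bounds for networks, such as [5], again come from estimates of Warren's type.

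Here Warren's theorem and the volume estimate are both replaced by one short argument, lemma 3. If networks approximate every sign vector on a grid, their values define a stochastic matrix with a large trace. Its rows are, up to scaling, polynomials in a small number of parameters, so its rank is small. This is a contradiction. The resulting proof of (1) is self-contained and makes the dependence on $\varphi$ explicit. For the upper bound we sample all nodes at once, with density proportional to their Gram determinant. The Radon and wavelet transforms and the iteration are then unnecessary.

Several ideas are borrowed. The reduction to a grid, the partition of the parameter space and the exponential substitution for the sigmoid follow [12]; for the substitution see also [6]. The closest precedent we know for lemma 3 is the dimension count by which Rónyai, Babai and Ganapathy [18] bound the number of *zero* patterns of polynomials. Related uses of dimension are Alon's rank bounds for perturbed identity matrices [2] and Nayak's bound on the probability of decoding a string [16]. Our contribution is the matrix (6), which makes such a count work for approximation in the mean. Lemma 2 is essentially the volume sampling bound of Belhadji, Bardenet and Chainais [7], which builds on [9,11]. The use of a covariance operator for random features follows Bach [3], and lemma 1 is a variant of the Parseval relation for ridgelets [8]. Everything we need from these sources is proved below.

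Section 2 fixes notation and derives an integral identity, from which the upper bound is obtained in section 3. The main theorem is proved in section 4 and extended to the standard sigmoid in section 5. These last two sections use only section 2.1 and a short estimate in the appendix.

## 2. An integral identity for neural networks

### 2.1. Notation

Let $B^d$ be the unit ball of $\mathbb R^d$, let $v$ be its volume, and put $L_q=L_q(B^d)$. Functions on $B^d$ are extended by zero, and $\langle f,g\rangle=\int_{B^d}fg\,dx$. Set

$$\hat f(u)=(2\pi)^{-d/2}\int_{\mathbb R^d}f(x)e^{-iu\cdot x}\,dx,\qquad \widehat{\mathcal D^\rho f}(u)=|u|^\rho\hat f(u).$$

As in [12], $W_p^{r,d}$ consists of the real functions $f$ supported in $B^d$ with $\|\mathcal D^\rho f\|_{L_p(\mathbb R^d)}\le1$ for all real $\rho\in[0,r]$. We write

$$\operatorname{dist}(W,H,L_q)=\sup_{f\in W}\inf_{h\in H}\|f-h\|_{L_q}.$$

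Logarithms are natural unless a base is shown.

### 2.2. The covariance operator

In this subsection and in section 3 we assume that $\beta=2r-d>0$ and that $\varphi$ is a non-zero real function in $L_2(\mathbb R)$ with

$$I_1=\int_{\mathbb R}|t|^\beta|\hat\varphi(t)|^2\,dt<\infty.\tag{2}$$

Put

$$I_0=\int_{\mathbb R}\frac{|t|^\beta|\hat\varphi(t)|^2}{\max(1,|t|)^{2r}}\,dt>0,\qquad w(a)=\max(1,|a|)^{-2r}\quad(a\in\mathbb R^d),$$

and note that $\int w=2rv/\beta$. For $z=(a,b)\in\mathbb R^{d+1}$ let $\varphi_z(x)=\varphi(a\cdot x+b)$ and $d\mu(z)=w(a)\,da\,db$. Since

$$\int\|\varphi_z\|_{L_2}^2\,d\mu=v\,\|\varphi\|_{L_2(\mathbb R)}^2\int w<\infty,$$

the formula $\langle Tf,g\rangle=\int\langle\varphi_z,f\rangle\langle\varphi_z,g\rangle\,d\mu$ defines a positive operator of finite trace on the real space $L_2$. Let $\chi_u(x)=e^{iu\cdot x}$.

**Lemma 1.** *There is a function $\Omega$ with $I_0w(u)\le\Omega(u)\le I_1|u|^{-2r}$ such that*

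$$\langle Tg,g\rangle=\int_{\mathbb R^d}|\langle\chi_u,g\rangle|^2\,\Omega(u)\,du\qquad(g\in L_2).$$

*Proof.* The Fourier transform of $b\mapsto\langle\varphi_{(a,b)},g\rangle$ is $\hat\varphi(t)\langle\chi_{ta},g\rangle$. Plancherel's formula in $b$, followed by the substitution $u=ta$, gives the identity with

$$\Omega(u)=\int_{\mathbb R}|\hat\varphi(t)|^2\,w(u/t)\,|t|^{-d}\,dt=\int_{\mathbb R}\frac{|t|^\beta|\hat\varphi(t)|^2}{\max(|t|,|u|)^{2r}}\,dt.$$

The bounds follow from $|u|\le\max(|t|,|u|)\le\max(1,|t|)\max(1,|u|)$. □

In particular $T$ is injective. Hence $L_2$ has an orthonormal basis $\psi_1,\psi_2,\dots$ of eigenvectors of $T$, with summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

## 3. Upper bound

We first bound the error by the tail of the spectrum of $T$.

**Lemma 2.** *Let $f\in L_2$ satisfy $\langle f,g\rangle^2\le\langle Tg,g\rangle$ for all $g\in L_2$. Then for every integer $l\ge1$*

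$$\inf_{h\in H_{2l}(\varphi)}\|f-h\|_{L_2}^2\le\frac1l\sum_{j>l}\lambda_j.$$

*Proof.* Put $n=2l$ and $f_j=\langle f,\psi_j\rangle$. For finite $J\subset\mathbb N$ let $\lambda_J=\prod_{j\in J}\lambda_j$, and let $Z_n=\sum_{|J|=n}\lambda_J\in(0,\infty)$. The hypothesis with $g=\sum_{j\in J}f_j\psi_j/\lambda_j$ gives $\sum_{j\in J}f_j^2/\lambda_j\le1$.

By the Cauchy–Binet formula, the Gram determinant of $g_1,\dots,g_n\in L_2$ equals

$$G(g_1,\dots,g_n)=\sum_{|J|=n}\Big(\det\big(\langle g_i,\psi_j\rangle\big)_{i\le n,\ j\in J}\Big)^2.$$

The products $\prod_{i=1}^n\langle\varphi_{z_i},\psi_{j_i}\rangle$, indexed by $(j_1,\dots,j_n)$, are pairwise orthogonal in $L_2(\mu^n)$ and have squared norms $\lambda_{j_1}\cdots\lambda_{j_n}$. Expanding each determinant over permutations, we therefore get

$$\int G(\varphi_{z_1},\dots,\varphi_{z_n})\,d\mu^n=n!\,Z_n,$$

$$\int G(f,\varphi_{z_1},\dots,\varphi_{z_n})\,d\mu^n=n!\sum_{|J|=n+1}\lambda_J\sum_{j\in J}\frac{f_j^2}{\lambda_j}\le n!\,Z_{n+1}.$$

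The second integrand is the first multiplied by the squared distance of $f$ from the span of $\varphi_{z_1},\dots,\varphi_{z_n}$. So if the nodes are drawn with density proportional to the first integrand, the mean squared error is at most $Z_{n+1}/Z_n$. Finally, a set $J$ of size $2l+1$ has more than $l$ elements exceeding $l$, whence $l\,Z_{n+1}\le Z_n\sum_{j>l}\lambda_j$. □

**Theorem 1.** *Let $r>d/2$, and let $0\ne\varphi\in L_2(\mathbb R)$ satisfy (2). Then for every integer $k\ge r$*

$$\operatorname{dist}\big(W_2^{r,d},H_{2k^d}(\varphi),L_2\big)^2\le\frac{2rv^2e^\beta I_1}{\beta I_0}\,k^{-2r}.\tag{3}$$

*Consequently $\operatorname{dist}(W_2^{r,d},H_n(\varphi),L_2)\le Cn^{-r/d}$ for all $n\ge1$, where $C$ depends only on $d$, $r$ and $\varphi$.*

*Proof.* If $f\in W_2^{r,d}$, then $\int|\hat f|^2/w\le2$. By the Cauchy–Schwarz inequality and lemma 1,

$$\langle f,g\rangle^2\le2\int|\hat g|^2w\le I_0^{-1}\langle Tg,g\rangle.$$

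Thus lemma 2 applies to $I_0^{1/2}f$. We take $l=k^d$.

The polynomials of degree less than $k$ in each variable form an $l$-dimensional subspace of $L_2$. Let $(g_j)$ be an orthonormal basis of its orthogonal complement. On $B^d$ the function $\chi_u$ has modulus $1$, and it differs from its Taylor polynomial of degree $k-1$ by at most $|u|^k/k!\le(e|u|/k)^k$. Bessel's inequality and $k\ge r$ give

$$\sum_j|\langle\chi_u,g_j\rangle|^2\le v\min(1,e|u|/k)^{2r}.$$

The trace of $T$ over an $l$-dimensional subspace is at most $\lambda_1+\dots+\lambda_l$. Hence, by lemma 1,

$$\sum_{j>l}\lambda_j\le\sum_j\langle Tg_j,g_j\rangle\le vI_1\int_{\mathbb R^d}\min\Big(\frac1{|u|},\frac ek\Big)^{2r}du=vI_1\Big(\frac ek\Big)^\beta\,\frac{2rv}\beta.$$

This proves (3). For general $n$, use the largest integer $k\ge r$ with $2k^d\le n$. For the finitely many $n$ with no such $k$, take $h=0$. □

**Remark 1.** Theorems 1 and 2 of [12] give the rate $n^{-j/2+\delta}$ for $r=j(d/2+\epsilon)$, where $j\in\mathbb N$ and $\epsilon>n^{-\delta}$. Their hypotheses imply $\varphi\ne0$ and $\varphi,\mathcal D^r\varphi\in L_2(\mathbb R)$, and hence (2). Since $r/d>j/2$ and $\beta^{-1/2}\le n^{\delta/2}$, theorem 1 contains both, apart from the value of the constant. We do not treat the $L_q$ variant of the upper bound in corollary 1 of [12].

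## 4. Lower bound – piecewise polynomial functions

We first solve a finite-dimensional problem and then transfer the result to the Sobolev class. For an integer $k\ge1$ let $m=k^d$, and let $\xi_1,\dots,\xi_m$ be the points of the grid $\{0,\dots,k-1\}^d$. Put

$$E=\{-1,1\}^m,\qquad \bar H_{nm}(\varphi)=\big\{(h(\xi_1),\dots,h(\xi_m)):\ h\in H_n(\varphi)\big\}.$$

We call $\varphi$ *piecewise polynomial with $s$ breakpoints and degree $\nu$* if there are points $\tau_1<\dots<\tau_s$ such that $\varphi$ is a polynomial of degree at most $\nu$ on each of the $s+1$ complementary open intervals. The values $\varphi(\tau_j)$ are arbitrary.

**Theorem 2.** *There is a constant $K\ge1$, depending only on $d$, with the following property. Let $\varphi$ be piecewise polynomial with $s$ breakpoints and degree $\nu$. Let $n\ge2$, $A=n+s+\nu$ and $k=\lceil(Kn\log A)^{1/d}\rceil$. Then some $\varepsilon\in E$ satisfies*

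$$\sum_{i=1}^m|\varepsilon_i-h(\xi_i)|\ge\frac m{10}\qquad\text{for all }h\in H_n(\varphi).\tag{4}$$

The proof uses two lemmas. Say that $Y\subset\mathbb R^m$ has *type* $(P,N,D)$ if it is covered by at most $P$ sets of the form

$$\Big\{\Big(\frac{U_1(\gamma)}{V_1(\gamma)},\dots,\frac{U_m(\gamma)}{V_m(\gamma)}\Big):\ \gamma\in\mathbb R^N,\ V_1(\gamma)\cdots V_m(\gamma)\ne0\Big\},\tag{5}$$

where the $U_i$ and $V_i$ are real polynomials of degree at most $D$ in each variable.

**Lemma 3.** *Let $Y$ have type $(P,N,D)$. Suppose that for every $\varepsilon\in E$ there is a point $y^\varepsilon\in Y$ with $\sum_i|\varepsilon_i-y_i^\varepsilon|\le R$. Then*

$$(3/2)^m e^{-2R}\le P\,(2mD+1)^N.$$

*Proof.* Define a $2^m\times2^m$ matrix $M$ by

$$M_{\varepsilon\delta}=\prod_{i=1}^m\theta(\delta_iy_i^\varepsilon)\quad(\varepsilon,\delta\in E),\qquad\text{where}\quad\theta(t)=\frac{1+t+t^2}{2(1+t^2)}.\tag{6}$$

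Since $\theta>0$ and $\theta(t)+\theta(-t)=1$, the entries are positive and every row sums to $1$. So all eigenvalues have modulus at most $1$. At most $\operatorname{rank}M$ of them, counted with multiplicity, are non-zero. Therefore

$$\operatorname{tr}M\le\operatorname{rank}M.$$

To estimate the trace, note that $\theta\ge1/4$ and $|\theta'|\le1/2$, so $|(\log\theta)'|\le2$. As $\theta(1)=3/4$, this gives $\theta(t)\ge\frac34e^{-2|1-t|}$. Each diagonal entry is thus at least $(3/4)^me^{-2R}$, and $\operatorname{tr}M\ge(3/2)^me^{-2R}$.

To estimate the rank, consider the rows for which $y^\varepsilon$ lies in a given set (5). Each is a scalar multiple of a value of the map

$$\gamma\mapsto\Big(\prod_{i=1}^m\big(V_i^2+\delta_iU_iV_i+U_i^2\big)(\gamma)\Big)_{\delta\in E}.$$

This is a vector-valued polynomial of degree at most $2mD$ in each of $N$ variables. Its values lie in the span of its $(2mD+1)^N$ coefficient vectors. Summing over the $P$ sets gives $\operatorname{rank}M\le P(2mD+1)^N$. □

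**Lemma 4.** *If $\varphi$ is piecewise polynomial with $s$ breakpoints and degree $\nu$, then $\bar H_{nm}(\varphi)$ has type $\big((2sm+1)^N,\,N,\,\nu+1\big)$, where $N=(d+2)n$.*

*Proof.* The signs ($-$, $0$ or $+$) of $L$ affine functions divide $\mathbb R^j$ into at most $(2L+1)^j$ convex cells. This is clear if $L=0$ or $j=0$, and follows in general by induction on $L$. Indeed, the last function can split an earlier cell only if the function is non-constant and the cell meets its zero hyperplane. There are at most $(2L-1)^{j-1}$ such cells, and each splits into at most three. The total is at most $(2L-1)^j+2(2L-1)^{j-1}\le(2L+1)^j$.

Apply this, for each of the $n$ nodes, to the $sm$ functions $(a,b)\mapsto a\cdot\xi_i+b-\tau$ on $\mathbb R^{d+1}$, where $\tau$ runs over the breakpoints. The space $\mathbb R^N$ of all parameters is thereby divided into at most $(2sm+1)^{(d+1)n}$ cells. On each cell, every $h(\xi_i)$ is a polynomial of degree at most $\nu+1$ in the parameters. □

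*Proof of theorem 2.* By lemma 4, $\bar H_{nm}(\varphi)$ has a type $(P,N,D)$ with

$$N=(d+2)n,\qquad P(2mD+1)^N\le(3Am)^{2N}.\tag{7}$$

Suppose that no $\varepsilon$ satisfies (4). Then lemma 3 applies with $R=m/10$. Since $\log(3/2)>2/5$, it gives

$$m\le10(d+2)\,n\log(3Am).$$

By the choice of $k$, and because $A\ge n\ge2$, we have $Kn\log A\le m\le2^dKn\log A\le2^dKA^2$. Dividing the displayed inequality by $n\log A$, we obtain

$$K\le10(d+2)\big(3+\log_2(3\cdot2^dK)\big).$$

This is false once $K$ is large enough in terms of $d$. □

The next lemma passes from the grid to the Sobolev class. It holds for any Borel function $\varphi$.

**Lemma 5.** *If some $\varepsilon\in E$ satisfies (4), then for all $r>0$ and $1\le p,q\le\infty$*

$$\operatorname{dist}\big(W_p^{r,d},H_n(\varphi),L_q\big)\ge c\,k^{-r},$$

*where $c>0$ depends only on $d$ and $r$.*

*Proof.* Let $Q=[\frac14,\frac34]^d$. Fix a smooth function $\eta$, supported in $(0,1)^d$ and equal to $1$ on $Q$, such that

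$$|\mathcal D^\rho\eta(x)|\le C_0(1+|x|)^{-d-1}\qquad(0\le\rho\le r),\tag{8}$$

with $C_0=C_0(d,r)$. Such a function is given in the appendix. Put $g(x)=\sum_i\varepsilon_i\eta(x-\xi_i)$. By (8) there is $C=C(d,r)$ with $|\mathcal D^\rho g|\le C$ and $\int|\mathcal D^\rho g|\le Cm$. Hence $\|\mathcal D^\rho g\|_{L_p(\mathbb R^d)}\le Cm^{1/p}$.

Let $\kappa=k\sqrt d$, $\alpha=(C\kappa^r)^{-1}$ and $f(x)=\alpha g(\kappa x)$. Then $f$ is supported in $B^d$, and

$$\|\mathcal D^\rho f\|_{L_p(\mathbb R^d)}\le\alpha\,\kappa^{\rho-d/p}\,Cm^{1/p}\le1\qquad(0\le\rho\le r).$$

Thus $f\in W_p^{r,d}$.

For $h\in H_n(\varphi)$ and $y\in Q$, the function $h_y(x)=\alpha^{-1}h((x+y)/\kappa)$ also belongs to $H_n(\varphi)$. Integrating over the disjoint cubes $(\xi_i+Q)/\kappa\subset B^d$ and using (4), we find

$$\|f-h\|_{L_1}\ge\frac\alpha{\kappa^d}\int_Q\sum_{i=1}^m|\varepsilon_i-h_y(\xi_i)|\,dy\ge\frac{\alpha}{10\,(2\sqrt d)^d}.$$

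The lemma follows, since $\|\cdot\|_{L_1}\le\max(1,v)\|\cdot\|_{L_q}$. □

The main theorem is now immediate.

**Theorem 3.** *Let $\varphi$ be piecewise polynomial with $s$ breakpoints and degree $\nu$. Then for all $r>0$, $1\le p,q\le\infty$ and $n\ge2$*

$$\operatorname{dist}\big(W_p^{r,d},H_n(\varphi),L_q\big)\ge\frac c{\big(n\log(n+s+\nu)\big)^{r/d}},$$

*where $c>0$ depends only on $d$ and $r$.*

*Proof.* Combine theorem 2 with lemma 5, and note that $k\le2(Kn\log A)^{1/d}$. □

**Remark 2.** For a fixed $\varphi$ this is (1), that is, theorem 4 of [12]. The bound keeps the same order when the degree is as large as $n$, which the wording in [12] allows, and indeed whenever $s$ and $\nu$ grow at most polynomially in $n$. The condition $r/d>(1/p-1/q)_+$ imposed there is not needed.

## 5. Lower bound – the standard sigmoid

Let $\sigma(t)=1/(1+e^{-t})$. Lemma 3 already allows denominators, so only a change of variables is required to obtain theorem 5 of [12].

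**Theorem 4.** *For all $r>0$, $1\le p,q\le\infty$ and $n\ge2$*

$$\operatorname{dist}\big(W_p^{r,d},H_n(\sigma),L_q\big)\ge\frac c{(n\log n)^{r/d}},$$

*where $c>0$ depends only on $d$ and $r$.*

*Proof.* Take $A=n$, and choose $k$ as in theorem 2. Put $t_{l0}=e^{-b_l}$ and $t_{lj}=e^{-a_{lj}}$ for $1\le j\le d$. At the grid point $\xi_i=(\xi_{i1},\dots,\xi_{id})$,

$$h(\xi_i)=\sum_{l=1}^n\frac{c_l}{1+t_{l0}\,t_{l1}^{\xi_{i1}}\cdots t_{ld}^{\xi_{id}}}.$$

Write this sum over the product of its denominators. Each of the $N=(d+2)n$ variables $c_l,t_{l0},\dots,t_{ld}$ belongs to a single node, so the numerator and denominator have degree at most $k$ in each variable. Thus $\bar H_{nm}(\sigma)$ has type $(1,N,k)$, and (7) holds because $2mk+1\le3m^2$. The proof of theorem 2 used only (7) and $A\ge n\ge2$. So some $\varepsilon\in E$ satisfies (4), and lemma 5 completes the proof. □

Finally, $\varphi(t)=\sigma(t+1)-\sigma(t)$ is a non-zero Schwartz function, and $H_n(\varphi)\subset H_{2n}(\sigma)$. Theorems 1 and 4 therefore give a two-sided estimate.

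**Corollary 1.** *For $r>d/2$ and $n\ge2$*

$$\frac{c_1}{(n\log n)^{r/d}}\le\operatorname{dist}\big(W_2^{r,d},H_n(\sigma),L_2\big)\le\frac{c_2}{n^{r/d}},$$

*where $c_1,c_2>0$ depend only on $d$ and $r$.*

## Appendix

*Proof of (8).* The estimate is needed because $\mathcal D^\rho$ is in general not a local operator. Take a smooth function $\eta_0$, supported in $(0,1)^d$ and equal to $x_1^{2d+2}/(2d+2)!$ near $Q$. Put $\eta=\Delta^{d+1}\eta_0$, where $\Delta$ is the Laplacian. Then $\eta=1$ on $Q$, and

$$\widehat{\mathcal D^\rho\eta}(u)=(-1)^{d+1}|u|^{\rho+2d+2}\,\hat\eta_0(u).$$

The derivatives of $|u|^{\rho+2d+2}$ of order at most $d+1$ are continuous and bounded by a constant times $(1+|u|)^{r+2d+2}$, uniformly in $\rho\in[0,r]$. Since $\hat\eta_0$ is a Schwartz function, the derivatives of $\widehat{\mathcal D^\rho\eta}$ of these orders are uniformly bounded in $L_1(\mathbb R^d)$. By Fourier inversion, the product of $\mathcal D^\rho\eta$ with any monomial of degree at most $d+1$ is uniformly bounded. This is (8). □
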